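\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}

\title{Minimal lifting for frugal splitting over changing rooted trees}
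\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting of Xue and Zhang finds a zero of a sum of $n$ maximally monotone operators on any fixed rooted tree while storing $n-1$ vectors. We determine the storage needed when the tree may change during the run. In our model, their pure resolvent scheme with scalar metrics runs unmodified between changes, and any additional vectors stay frozen. Each change is handled by a fixed finite procedure made of linear combinations and resolvents. For every finite family of trees and parameters, we give an exact rank formula for the least storage with which all primal and dual estimates converge weakly under every schedule. Moving the root costs nothing. Changing a link always costs storage, whatever minimal time between changes is prescribed. On a ring in which one varying link is out of service, the minimal lifting is $2n-3$ if every link keeps its parameters, and $2n-\Theta(\log n)$ if the parameters are optimized for each path. The lower bounds assume no Lyapunov function, and the logarithm comes from the Brascamp--Lieb inequality.
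\end{abstract}

\section{Introduction}

\subsection{Frugal splitting over trees}
Let $A_1,\ldots,A_n$, with $n\ge2$, be maximally monotone operators on a real Hilbert space $\cH$. We consider the problem
\begin{equation}\label{p}
\text{find } u^\star\in\cH \text{ such that } 0\in\sum_{i=1}^n A_iu^\star .
\end{equation}
A resolvent splitting is \emph{frugal} if it evaluates each resolvent once per iteration. Its \emph{lifting} is the number of vectors carried from one iteration to the next. A frugal splitting needs at least $n-1$ vectors, as shown by Ryu \cite{ryu} for $n=3$ and by Malitsky and Tam \cite{mt} in general. There are extensions to resolvent parameters and linear compositions \cite{abt} and to forward steps \cite{mbg}. Large classes of methods attaining the bound are described by graphs \cite{bcn} or by matrices \cite{tam,bb,acgn}. Xue and Zhang \cite{xz} attain it on an arbitrary rooted tree, with one vector on each link, and they propose to optimize the topology. The choice of trees is also studied in \cite{ss}.

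The tree in \cite{xz} is arbitrary, but it is fixed for the whole run. Links fail and coordinators move, so one would like to change it along the way. Two things then change with it: the fixed points, and the metric in which the iteration is averaged. The relocators of Atenas, Bauschke, Dao and Tam \cite{abdt} deal with moving fixed points. A moving metric is usually controlled by a summability condition on the variation of the parameters \cite{cv,lt,abdt}. Within a finite set of metrics, such a condition permits only finitely many changes. We ask what infinitely many changes cost. We know of no earlier lifting bound for this question beyond the bound $n-1$ for a single splitting.

\subsection{Contributions}
We let the scheme of \cite{xz} for \eqref{p}, with scalar metrics, run unmodified between changes. A change may be handled by any fixed finite procedure built from linear combinations and resolvents. This procedure may read and write $r$ \emph{spare vectors}, which are frozen at all other times. We require weak convergence of all primal and dual estimates under every schedule. Within this model, specified in Sect.~\ref{sec_protocol}, we prove the following.
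\begin{itemize}
\item \emph{An exact formula.} For every finite family of trees and parameters, the least $r$ is given by a rank minimization over the weighted Laplacians of the trees (Theorem~\ref{t_main}). A minimal time between changes does not reduce it. The formula also covers the methods of \cite{ryu,mt,bcn}.
\item \emph{Roots are free, links are not.} Lifting $n-1$ is compatible with arbitrary changes of the root. It is incompatible with repeated changes of a link, even for convex minimization (Corollary~\ref{c_small}).
\item \emph{Arbitrary changes nearly double the lifting.} For any choice of parameters, switching among the $n$ spanning paths of a ring needs at least $2n-2-\log_2n$ vectors. Suitable parameters achieve $2n-2-\lfloor\log_3n\rfloor$ (Theorem~\ref{t_ring}).
\end{itemize}
Table~\ref{table} collects the resulting values.

\begin{table}[h]
\centering
\caption{Minimal lifting under the protocol of Sect.~\ref{sec_protocol}, for $n\ge3$.}\label{table}
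\small
\begin{tabular}{|l|l|l|}
\hline
admissible trees & parameters & minimal lifting\\
\hline\hline
one rooted tree \cite{xz} & arbitrary & $n-1$\\ \hline
one tree, every root & fixed for each link & $n-1$\\ \hline
all stars & equal on all links & $n$\\ \hline
two trees that differ in a forest of $2k$ links & fixed for each link & $n-1+k$\\ \hline
the paths of a ring, or all trees & fixed for each link & $2n-3$\\ \hline
the paths of a ring & optimized for each path & $2n-\Theta(\log n)$\\ \hline
all trees & arbitrary for each tree & $2n-O(\log n)$\\ \hline
\end{tabular}
\end{table}

Several ideas are borrowed. That alternating between two harmonic oscillators can cause growth is a textbook fact on switched systems \cite{lib}. Stabilizing a switched system through additional states and reset maps is an idea we know from Hespanha and Morse \cite{hm}, who treat controllers for a known linear plant. The resolvent evaluations in Sect.~\ref{sec_con} have the form used in projective splitting \cite{es}. Algorithms for varying networks that do not run a tree splitting, such as \cite{ibch,kbgf}, lie outside our model.

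\subsection{Notations and assumptions}
We follow \cite{bc} for monotone operators, and $\cN_C$ is the normal cone of $C$. We write $[n]=\{1,\ldots,n\}$, $\e_i$ for the coordinate vectors of $\R^n$, $\one=\sum_i\e_i$, and
\[
Y=\one^\perp\subset\R^n,\qquad Y_\cH=\Big\{y\in\cH^n:\sum\nolimits_iy_i=0\Big\}.
\]
The set of symmetric positive semidefinite $n\times n$ matrices with kernel $\R\one$ is denoted by $\LL$, and $M^\dagger$ is the pseudoinverse of $M$. Real matrices act blockwise on tuples of vectors. Quadratic forms extend to such tuples by replacing products with inner products, and $\|x\|_M^2=\langle x|Mx\rangle$.

A \emph{solution} always means a pair $p^\star=(u^\star,y^\star)\in\cH\times Y_\cH$ with $y_i^\star\in A_iu^\star$ for all $i$. One exists exactly when \eqref{p} is solvable.

\section{Algorithmic prototype}

\subsection{Tree splitting in node variables}
Take a rooted tree on $[n]$ and write its links as $e=(\text{parent},\text{child})$. Each link has a weight $\gamma_e>0$, a relaxation $\theta_e\in(0,2)$ and a stored vector $z_e$. The scheme of \cite[Sect.~5.2]{xz}, with metrics $\gamma_eI$, computes from the root to the leaves
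\begin{equation}\label{tree}
\left\lfloor
\begin{aligned}
&0\in A_ix_i+\sum_{e=(j,i)}\gamma_e(x_i+z_e-2x_j)+\sum_{e=(i,j)}\gamma_e(x_i-z_e), && i\in[n],\\
&z_e^+=z_e+\theta_e(x_j-x_i), && e=(i,j).
\end{aligned}\right.
\end{equation}
Put $b_e=\e_i-\e_j$ for $e=(i,j)$. The substitution $v=\sum_e\gamma_eb_ez_e$ is a bijection from $\cH^{n-1}$ onto $Y_\cH$, and it turns \eqref{tree} into
\begin{equation}\label{it}
g_i\in A_ix_i\quad(i\in[n]),\qquad g+Kx=v,\qquad v^+=v-Wx .
\end{equation}
Here $K_{ii}=\sum_{e\ni i}\gamma_e$, $K_{ji}=-2\gamma_e$ for $e=(i,j)$, and the other entries of $K$ vanish. Moreover,
\[
W=\sum_e\theta_e\gamma_e\,b_eb_e^\top,\qquad K+K^\top-W=\sum_e(2-\theta_e)\gamma_e\,b_eb_e^\top .
\]

\begin{definition}
A \emph{scheme} is a pair $\sigma=(K,W)$ such that $W\in\LL$, $K+K^\top-W\in\LL$, and $K$ is triangular with positive diagonal in some ordering of $[n]$. Its iteration is \eqref{it}. We set
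\[
\delta=K\one,\qquad c=\delta^\top W^\dagger\delta,
\]
and add the subscript $\sigma$ when needed.
\end{definition}

This is a version of the matrix descriptions in \cite{tam,bb,acgn}. It includes the methods of \cite{ryu,mt,bcn} with constant relaxation in the open admissible range. Since $(K+K^\top)\one=0$ and $K$ is invertible, we have $K^\top\one=-\delta$, $\delta\in Y\setminus\{0\}$ and $c>0$. For the tree scheme \eqref{tree}, $\delta=\sum_e\gamma_eb_e$ and $c=\sum_e\gamma_e/\theta_e$.

We record two standard facts.

\begin{fact}\label{f_closed}
Let $(x_i^k,g_i^k)\in\gra A_i$ converge weakly for each $i$. If $x_i^k-x_j^k\to0$ for all $i,j$ and $\sum_ig_i^k\to0$, then the limits are $(u,y_i)$ for a solution $(u,y)$.
\end{fact}
\begin{proof}
The limits have the form $(u,y_i)$ with $y\in Y_\cH$, and $\sum_i\langle x_i^k|g_i^k\rangle\to0=\sum_i\langle u|y_i\rangle$. Hence the monotonicity inequalities of $A_1\times\cdots\times A_n$ pass to the limit, and maximality applies.
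\end{proof}

\begin{fact}\label{f_one}
Fix a scheme and a solution $p^\star$, and let $v^\star=y^\star+\delta u^\star$.

{\rm(i)} The iteration at $v^\star$ gives $(x_i,g_i)=(u^\star,y_i^\star)$ and fixes $v^\star$. In particular, $v^\star$ determines $p^\star$.

{\rm(ii)} Every iteration satisfies $\sum_ig_i=\delta^\top x$ and
\begin{equation}\label{fejer}
\|v^+-v^\star\|_{W^\dagger}^2\le\|v-v^\star\|_{W^\dagger}^2-\|x\|^2_{K+K^\top-W}.
\end{equation}

{\rm(iii)} If the scheme is iterated forever, the pairs $(x_i,g_i)$ converge weakly to those of a solution.
\end{fact}
\begin{proof}
Part (i) and the identity in (ii) follow from \eqref{it}. For \eqref{fejer}, note that the left side equals
\[
\|v-v^\star\|^2_{W^\dagger}-2\langle v-v^\star|x-\one u^\star\rangle+\|x\|_W^2 .
\]
Substitute $v-v^\star=g-y^\star+K(x-\one u^\star)$ and use monotonicity. By (ii), the iterates and pairs are bounded, $x_i-x_j\to0$ and $\sum_ig_i\to0$. Fact~\ref{f_closed} and \cite[Theorem~5.5]{bc} give weak convergence of $v$, and then (i) shows that the pairs have only one weak cluster point.
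\end{proof}

\subsection{Changing the tree}\label{sec_protocol}
A \emph{call} to $A_i$, with parameter $\kappa>0$ and input $q\in\cH$, returns the unique pair $(x,g)\in\gra A_i$ with $g+\kappa x=q$. This is one resolvent evaluation. A \emph{procedure} is a fixed finite list of calls in which the inputs and the final outputs are linear combinations of the arguments and of the vectors returned so far. Its parameters and coefficients are real numbers that do not depend on the operators. The iteration \eqref{it} is an example.

Let $\cF$ be a finite family of at least two schemes. A \emph{switching method} for $\cF$ with $r$ spare vectors works as follows.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\textbf{Protocol}
\begin{itemize}
\item \emph{State.} The state is $\xi=(v,a)\in Y_\cH\times\cH^r$, so the lifting is $n-1+r$.
\item \emph{Phases.} A schedule is a sequence of phases, each with a scheme from $\cF$ and a length. If there is a last phase, it is infinite. During a phase, \eqref{it} is applied to $v$ and $a$ is unchanged.
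\item \emph{Hand-overs.} When the scheme changes from $\sigma$ to $\tau\ne\sigma$, a procedure depending only on $(\sigma,\tau)$ maps the old state to the new one.
\end{itemize}}}
\medskip

A hand-over may communicate freely and may call each operator several times. As usual, temporary variables do not count toward the lifting.

\begin{definition}\label{d_conv}
Let $N\ge1$. A switching method is \emph{$N$-convergent} if the following holds for every solvable instance of \eqref{p}, every initial state, and every schedule whose phases have length at least $N$. There is a solution $(u^\star,y^\star)$ such that, for each $i$, the sequence of all pairs returned by calls to $A_i$ converges weakly to $(u^\star,y_i^\star)$.
\end{definition}

By Fact~\ref{f_one}-(iii), this is the property that a fixed scheme has.

\subsection{Minimal lifting}
Define
\begin{equation}\label{rho}
\varrho(\cF)=\min\Big\{\max_{\sigma\in\cF}\rank(W_\sigma-\mu_\sigma Z)\ :\ Z\in\LL,\ \ \mu_\sigma>0,\ \ W_\sigma\succeq\mu_\sigma Z\ \text{ for all }\sigma\in\cF\Big\}.
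\end{equation}
Taking any $Z$ and the largest feasible $\mu_\sigma$ shows that $\varrho(\cF)\le n-2$.

\begin{theorem}\label{t_main}
Let $\cF$ be a finite family of at least two schemes and let $N\ge1$. The least number of spare vectors of an $N$-convergent switching method for $\cF$ is
\[
r(\cF)=\begin{cases}
0&\text{if $c_\sigma W_\sigma$ is the same for all $\sigma\in\cF$},\\
\max\{1,\varrho(\cF)\}&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The lower bound is proved in Sect.~\ref{sec_low} and the upper bound in Sect.~\ref{sec_con}.

\section{Lower bound on the lifting}\label{sec_low}
On nearly parallel subspaces, a convergent method performs a slow oscillation between its primal and dual estimates. We show that the shape of this oscillation cannot depend on the lengths of the phases. We then show that $r$ spare vectors can correct the shape only by a semidefinite matrix of rank at most $r$.

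Throughout this section, an $N$-convergent method with $r$ spare vectors is given. Arrange $\cF$ in a cyclic order and fix $\sigma=(K,W)\in\cF$. Let $\cT$ be one iteration of $\sigma$. Let $\cC$ be one \emph{tour}: starting with $\sigma$, each scheme is iterated $N$ times and is followed by the hand-over to the next. Put $\cC_k=\cC\cT^k$ for $k\ge0$. Every infinite concatenation of the procedures $\cC_k$ is a run to which Definition~\ref{d_conv} applies.

\subsection{Rest states and drifts}
We first discard the part of the state that is never used. Call $\xi\in Y\times\R^r$ \emph{silent} if, when all calls in the run $\cC,\cC,\ldots$ from $\xi$ are answered by $(0,0)$, all their inputs are zero. The silent states form a subspace $S_0$. The first iteration shows that $S_0\subset\{0\}\times\R^r$.

On any instance, adding an element of $S_0\otimes\cH$ to the state changes no call of $\cT$ or $\cC$, and it changes their outputs by elements of $S_0\otimes\cH$. We therefore work modulo $S_0$, which replaces $\R^r$ by a space of dimension at most $r$. In the quotient we have:
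\begin{equation}\label{obs}
\text{if all pairs vanish in some infinite concatenation of the $\cC_k$ from $\xi$, then $\xi=0$.}
\end{equation}
Indeed, in such a run the additional iterations $\cT$ do not change the state and can be deleted.

A \emph{rest state} of a solution $(u,y)$ is a state from which every call to $A_i$ in the run $\cC,\cC,\ldots$ returns $(u,y_i)$. Its $v$-part is $y+\delta u$, so $\cT$ fixes it. On a linear instance it is unique by \eqref{obs}, so $\cC$ fixes it too.

Now take $\cH=\R$ and $g,x\in\R^n$. On the following two instances, $\cC_k$ is affine:
\[
\begin{aligned}
(\mathrm P_g)&\qquad A_i\equiv g_i, &\cC_k\xi&=M_k\xi+F_kg,\\
(\mathrm D_x)&\qquad A_i=\cN_{\{x_i\}}, &\cC_k\xi&=M\xi+G_kx .
\end{aligned}
\]
The matrix $M$ does not depend on $k$, because $\cT(v,a)=(v-Wx,a)$ on $(\mathrm D_x)$. The solutions of $(\mathrm P_0)$ are the pairs $(u,0)$, and those of $(\mathrm D_0)$ are the pairs $(0,y)$.

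\begin{lemma}\label{l_rest}
{\rm(i)} The powers of $M_k$ and $M$ converge to projections $\Pi_k$ and $\Pi$ onto the rest states of $(\mathrm P_0)$ and $(\mathrm D_0)$, respectively. We define linear maps $\ell_k$ and $\ell$ by requiring that $\Pi_k\xi$ be the rest state of $(\ell_k\xi,0)$ and $\Pi\xi$ that of $(0,\ell\xi)$.

{\rm(ii)} There is $\nu_k\ne0$ with $\ell_kF_kg=-\nu_k\sum_ig_i$. The matrix $X_k=-\ell G_k$ has range $Y$ and kernel $\R\one$. In particular, every solution of $(\mathrm P_0)$ or $(\mathrm D_0)$ has a rest state.

{\rm(iii)} The quantities $\nu_0$ and $X_0$ do not depend on $\sigma$.
\end{lemma}
\begin{proof}
(i) By \eqref{obs} and finite dimensionality, $\xi$ is a linear function of finitely many of the pairs returned in the run $\cC_k,\cC_k,\ldots$ from $\xi$. Apply this function to the tails of the run. The pairs converge, so the states $\cC_k^s\xi$ converge. By continuity, all calls made from the limit state return the limit solution. The additional iterations $\cT$ then act trivially, so the limit is a rest state.

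(ii) Suppose $X_kx=0$. Then $G_kx$ lies in $\ker\Pi$, which is the range of $I-M$. So $\cC_k$ has a fixed point on $(\mathrm D_x)$, and the calls made from it are periodic. For large $L$, the same run occurs for the solvable instance $A_i=L\,\partial|\cdot-x_i|$. Convergence forces $x\in\R\one$. Since $X_k$ maps $\R^n$ into $Y$, the claims on $X_k$ follow.

Likewise, $\ell_kF_kg=0$ gives a periodic run on $(\mathrm P_g)$. For large $L$, the same run occurs for the solvable instance $A_i=g_i+\cN_{[-L,L]}$. Convergence forces $\sum_ig_i=0$. Hence the kernel of the functional $\ell_kF_k$ is contained in $Y$, and so it equals $Y$.

(iii) On $(\mathrm D_x)$, we have $s^{-1}\cC^s\xi\to\Pi G_0x$ for every $\xi$. The pairs returned in a tour are affine in its initial state, with the same linear part as on $(\mathrm D_0)$. So the pairs returned by $A_i$ in the $s$-th tour, divided by $s$, tend to $(0,-(X_0x)_i)$. On $(\mathrm P_g)$ the corresponding limit is $(-\nu_0\sum_jg_j,0)$. These limits do not depend on where the tours are taken to start.
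\end{proof}

\subsection{Slow oscillations}
Let $\cH=\C^2$, regarded as a real Hilbert space, and write its elements as $x=(x',x'')$. For $\beta\in\C^n$, $\omega\in\R$ and $\eps\ge0$, define
\begin{equation}\label{hard}
\gra A_i=\big\{(x,g):\ x''=\eps\beta_ix',\quad g'=\eps(\ii\omega x'-\bar\beta_ig'')\big\}.
\end{equation}
This is a subspace of real dimension four on which $\langle x|g\rangle=0$, so $A_i$ is maximally monotone. For $\omega=0$ it is the normal cone of the line $\C(1,\eps\beta_i)$. Every procedure acts on \eqref{hard} by a complex matrix that is smooth in $\eps$.

At $\eps=0$, the two coordinates carry the complexifications of $(\mathrm P_0)$ and $(\mathrm D_0)$. By Lemma~\ref{l_rest}, the rest states of this instance are parametrized by $(u,y)\in\C\times Y_\C$. For small $\eps$, their motion is governed by a system
\begin{equation}\label{ode}
\dot u=\nu\,(\beta^*y-\ii n\omega u),\qquad \dot y=-X\beta\,u .
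\end{equation}
To see this we use a standard perturbation result (cf.\ \cite[Chapter~II]{kato}), proved in Appendix~\ref{a_avg}.

\begin{fact}\label{f_avg}
Let $R_\eps=R+\eps R'+O(\eps^2)$ be square matrices, and suppose that $R^s\to P$ as $s\to\infty$. Then $R_\eps^{\lfloor t/\eps\rfloor}\to\exp(tPR'P)P$ as $\eps\downarrow0$, for every $t>0$.
\end{fact}

\begin{lemma}\label{l_slow}
On the instance \eqref{hard}, the following hold for $t>0$ as $\eps\downarrow0$.

{\rm(i)} $\cC_k^{\lfloor t/\eps\rfloor}$ converges. The limit acts on the rest states as the time-$t$ flow of \eqref{ode} with $(\nu,X)=(\nu_k,X_k)$.

{\rm(ii)} $\cT^{\lfloor t/\eps\rfloor}$ converges to the map that keeps $a$ and sends $(v',v'')$ to $(\delta u(t),y(t))$. Here $(u,y)$ solves \eqref{ode} with $(\nu,X)=(1/c,W)$, $u(0)=\delta^\top W^\dagger v'/c$ and $y(0)=v''$.

{\rm(iii)} Every finite product of the $\cC_k$, and every limit of such products, has spectral radius at most one.
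\end{lemma}
\begin{proof}
(i) Start $\cC_k$ from the rest state $(u,y)$. Every call to $A_i$ returns $x'=u+O(\eps)$ and $g''=y_i+O(\eps)$. Hence
\[
g'=\eps(\ii\omega u-\bar\beta_iy_i)+O(\eps^2),\qquad x''=\eps\beta_iu+O(\eps^2).
\]
The first coordinate of the run is determined linearly by the initial state and the values $g'$. The second is determined by the initial state and the values $x''$. So the derivative of the output at $\eps=0$ is
\[
\big(F_k(\ii\omega u-\bar\beta_iy_i)_{i\in[n]},\ G_k\beta u\big).
\]
Applying $(\ell_k,\ell)$ gives the right side of \eqref{ode}. Now use Fact~\ref{f_avg}.

(ii) Apply the same argument to the $v$-part of $\cT$. On $(\mathrm D_x)$ it is $v\mapsto v-Wx$, which gives $X=W$. On $(\mathrm P_0)$ its powers converge to a projection onto $\R\delta$, by Fact~\ref{f_one}. An iteration changes $\delta^\top W^\dagger v/c$ by $-\delta^\top x/c=-\sum_ig_i/c$. So the projection is $v\mapsto\delta\delta^\top W^\dagger v/c$, and $\nu=1/c$.

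(iii) Suppose that a product has an eigenvector with eigenvalue $\lambda$, where $|\lambda|>1$. Each repetition of the product multiplies all returned pairs by $\lambda$. Convergence forces these pairs to vanish, contrary to \eqref{obs}. The claim for limits follows from continuity of the spectral radius.
\end{proof}

\subsection{Rank and sign conditions}

\begin{proposition}\label{p_low}
There are $Z\in\LL$ and real numbers $\mu_\sigma$ such that, for every $\sigma\in\cF$:

{\rm(i)} $\rank(W_\sigma-\mu_\sigma Z)\le r$;

{\rm(ii)} if $r=0$, then $c_\sigma W_\sigma=Z$;

{\rm(iii)} $W_\sigma\succeq\mu_\sigma Z$.

\noindent Parts {\rm(i)} and {\rm(ii)} remain true if convergence is required only for subdifferentials of convex functions.
\end{proposition}
\begin{proof}
(i) Take $\omega=0$ and $\beta\notin\C\one$, and put $\eta=\beta^*y$. The system \eqref{ode} induces the planar system
\[
\dot u=\nu_k\eta,\qquad\dot\eta=-(\beta^*X_k\beta)\,u .
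\]
Its exponents are $\pm(-\nu_k\beta^*X_k\beta)^{1/2}$. By Lemma~\ref{l_slow}, neither has positive real part, so $\nu_k\beta^*X_k\beta$ is real and nonnegative. Since $\beta$ is an arbitrary complex vector, $Z_k=X_k/\nu_k$ is symmetric and positive semidefinite. By Lemma~\ref{l_rest}-(ii), $Z_k\in\LL$.

Now let $\beta$ be real and put $m_k=(\beta^\top Z_k\beta)^{1/2}>0$. After a quarter of its period, the planar flow equals
\begin{equation}\label{quarter}
\pm\begin{pmatrix}0&1/m_k\\-m_k&0\end{pmatrix}.
\end{equation}
The product of these matrices for $k=1$ and $k=0$ is $\pm\diag(m_0/m_1,m_1/m_0)$. Its eigenvalues are eigenvalues of a limit covered by Lemma~\ref{l_slow}-(iii). Hence $m_0=m_1$ for all $\beta$, that is, $Z_1=Z_0$. Call this matrix $Z$. By Lemma~\ref{l_rest}-(iii), it does not depend on $\sigma$.

Define $B:Y\to Y$ by $Bv=\ell(v,0)$. Since $G_1x=G_0x+M(-Wx,0)$ and $\ell M=\ell$, we obtain
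\begin{equation}\label{BW}
BW=X_1-X_0=\mu_\sigma Z,\qquad\text{where }\mu_\sigma=\nu_1-\nu_0 .
\end{equation}
For each $y\in Y$, the rest state of $(0,y)$ has the form $(y,a)$, and so $y=By+\ell(0,a)$. Thus $I-B$ has rank at most $r$, and so does $W-\mu_\sigma Z=(I-B)W$.

(ii) If $r=0$, the limit in Lemma~\ref{l_slow}-(ii) also preserves the rest states. For $\omega=0$, its quarter period is \eqref{quarter} with $(c\,\beta^\top W\beta)^{1/2}$ in place of $m_k$. Composing it with the quarter period of $\cC_0$ gives $cW=Z$. All instances used so far consist of subdifferentials.

(iii) Let $\beta\notin\R\one$ be real and put $\chi=\beta^\top W\beta>0$. In Lemma~\ref{l_slow}-(ii),
\[
c\dot u=\eta-\ii n\omega u,\qquad\dot\eta=-\chi u,\qquad y(t)=y(0)+W\beta\,\frac{\eta(t)-\eta(0)}{\chi}.
\]
The exponents of the planar system are $\ii f_\pm$, where $f_-<0<f_+$ are the roots of $cf^2+n\omega f-\chi=0$. At time $t=2\pi/(f_+-f_-)$, its flow is multiplication by the scalar
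\[
\lambda=\exp\Big(\frac{2\pi\ii f_+}{f_+-f_-}\Big).
\]
As $\omega$ ranges over $\R$, this scalar takes every value on the unit circle except $1$.

For this $t$, the limit of $\cC\cT^{\lfloor t/\eps\rfloor}$ does not mix the two coordinates of $\C^2$. Its second block is
\[
M\big(I+(\lambda-1)P\big),\qquad\text{where } P(v,a)=\big(W\beta\beta^\top v/\chi,\ 0\big).
\]
This block has spectral radius at most one, and $P$ has rank one and trace one. For $|\zeta|<1$, set $\varphi(\zeta)=\tr\big((I-\zeta M)^{-1}P\big)$. The determinant formula for a rank-one perturbation gives
\[
0\ne\det\big(I-\zeta M(I+(\lambda-1)P)\big)=\det(I-\zeta M)\,\big(1-(\lambda-1)(\varphi(\zeta)-1)\big).
\]
So $\varphi$ omits all the values $\lambda/(\lambda-1)$, and these fill the line $\operatorname{Re}=\frac12$. Since $\varphi(0)=1$, the harmonic function $\operatorname{Re}\varphi-\frac12$ is positive on the unit disc. Harnack's inequality yields
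\[
\varphi(\zeta)-\frac12\le\frac12\cdot\frac{1+\zeta}{1-\zeta},\qquad\text{that is,}\qquad(1-\zeta)\varphi(\zeta)\le1\qquad(0<\zeta<1).
\]
As $\zeta\uparrow1$, we have $(1-\zeta)(I-\zeta M)^{-1}\to\Pi$. The $v$-part of $\Pi(v,0)$ is $Bv$. Therefore
\[
1\ge\tr(\Pi P)=\beta^\top BW\beta/\chi,
\]
and \eqref{BW} gives $\mu_\sigma\beta^\top Z\beta\le\beta^\top W\beta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t_main}]
If some $\mu_\sigma\le0$, part (i) gives $r\ge n-1>\varrho(\cF)$. Otherwise, parts (i) and (iii) give $r\ge\varrho(\cF)$. By part (ii), $r\ge1$ unless all the matrices $c_\sigma W_\sigma$ coincide.
\end{proof}

The proof uses only periodic schedules, one cyclic order of $\cF$, and $\dim\cH\le4$.

\begin{remark}[Three lines in the plane]
Let $\gamma_e=\theta_e=1$, and alternate between the paths $1\to2\to3$ and $1\to3\to2$. Let $A_1=A_3$ be the normal cone of the horizontal axis, and let $A_2$ be that of the line of slope $\eps$ through the origin. Use any hand-overs without spare vectors that send $y^\star+\delta_\sigma u^\star$ to $y^\star+\delta_\tau u^\star$ for every solution of every instance. Here $\beta=\e_2$ and $c=2$, while $\chi=2$ for the first path and $\chi=1$ for the second. Take phases of lengths $\lfloor\pi/(2\eps)\rfloor$ and $\lfloor\pi/(\sqrt2\eps)\rfloor$. By Lemma~\ref{l_slow}-(ii) and \eqref{quarter}, the period map has an eigenvalue tending to $-\sqrt2$. For small $\eps$, the iterates therefore grow exponentially from almost every initial state.
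\end{remark}

\section{Convergence analysis}\label{sec_con}
We now construct a $1$-convergent method with $r=r(\cF)$ spare vectors. The spare vectors make the metrics of the schemes agree up to primal-dual cross terms. The hand-overs adjust these cross terms by calls.

\subsection{Basic ingredients}
If $r\ge1$, take $Z$ and $\mu_\sigma$ optimal in \eqref{rho}. If $r=0$, take $Z=c_\sigma W_\sigma$ and $\mu_\sigma=1/c_\sigma$. Put $c_0=\max_\sigma\mu_\sigma c_\sigma$. The matrix
\[
Z^\dagger-\mu_\sigma W_\sigma^\dagger=Z^\dagger(W_\sigma-\mu_\sigma Z)W_\sigma^\dagger
\]
is positive semidefinite and has rank at most $r$. In both cases we can therefore choose $\Gamma_\sigma\in\R^{r\times n}$ and $\alpha_\sigma\in\R^r$ with
\[
\Gamma_\sigma^\top\Gamma_\sigma=Z^\dagger-\mu_\sigma W_\sigma^\dagger,\qquad|\alpha_\sigma|^2=c_0-\mu_\sigma c_\sigma .
\]
For an estimate $p=(u,y)\in\cH\times Y_\cH$ and a state $(v,a)$, define
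\[
E_\sigma p=(y+\delta_\sigma u,\ \Gamma_\sigma y+\alpha_\sigma u),\qquad
\|(v,a)\|_\sigma^2=\mu_\sigma\|v\|^2_{W_\sigma^\dagger}+\|a\|^2 .
\]
Then $\|E_\sigma p\|_\sigma^2=Q_{h_\sigma}(p)$ for some $h_\sigma\in\R^n$, where
\[
Q_h(u,y)=c_0\|u\|^2+2\sum_ih_i\langle u|y_i\rangle+\|y\|^2_{Z^\dagger}.
\]
The form $Q_h$ depends only on $h$ modulo $\one$. It is positive semidefinite exactly when $h$ lies in the ellipsoid
\[
\mathcal E=\{h\in\R^n/\R\one:\ h^\top Zh\le c_0\}.
\]
It is positive definite in the interior of $\mathcal E$. On the boundary, its kernel in $\R\times Y$ is a line. In particular, $h_\sigma\in\mathcal E$.

The next lemma, proved in Appendix~\ref{a_call}, moves an estimate from one of these metrics to another with a single call.

\begin{lemma}\label{l_call}
Let $\lambda>0$, and let $h$ and $h'=h-\lambda\e_i$ lie in $\mathcal E$, not both on the boundary. There are $\kappa>0$, $d\in\R\times Y$ and $t\in(0,1]$, with $t<1$ if $h$ is interior, such that the following holds. Given $p=(u,y)$, call $A_i$ with parameter $\kappa$ and input $y_i+\kappa u$. Let $(x,g)$ be the result, and put $w=u-x$ and $p^+=p+d\otimes w$. Then
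\begin{equation}\label{near}
(x,g)-(u^+,y_i^+)=(1-t)(-w,\kappa w),
\end{equation}
and every solution $p^\star$ satisfies
\begin{equation}\label{dec}
Q_{h'}(p^+-p^\star)\le Q_h(p-p^\star)-2\lambda\kappa(1-t)\|w\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{l_path}
Any $h\in\mathcal E$ can be joined to any $h'\in\mathcal E$ by a finite path with steps of the form $-\lambda\e_i$, $\lambda>0$. The path can be chosen to use every $i\in[n]$ and to have all intermediate points in the interior of $\mathcal E$.
\end{lemma}
\begin{proof}
If $h$ is on the boundary, the nonzero vector $Zh\in Y$ has a positive coordinate $i$. Then $h-\lambda\e_i$ is interior for small $\lambda>0$. If $h'$ is on the boundary, $Zh'$ has a negative coordinate $j$, and $h'+\lambda\e_j$ is interior for small $\lambda>0$. So we may assume that both endpoints are interior. Modulo $\one$, write $h-h'=\sum_i\lambda_i\e_i$ with all $\lambda_i>0$. Repeat the steps $-\lambda_1\e_1/J,\ldots,-\lambda_n\e_n/J$ a total of $J$ times. The path stays within $O(1/J)$ of the segment $[h,h']$, so it is interior for large $J$.
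\end{proof}

The hand-over from $\sigma$ to $\tau$ consists of three steps.
\begin{enumerate}
\item Compute a minimizer $p$ of $\|\xi-E_\sigma p\|_\sigma$ by a fixed linear map.
\item Follow a path from $h_\sigma$ to $0$ and then a path from $0$ to $h_\tau$, both given by Lemma~\ref{l_path}. At each step, update $p$ by Lemma~\ref{l_call}.
\item Output $E_\tau p$.
\end{enumerate}
This is a procedure in the sense of Sect.~\ref{sec_protocol}.

\subsection{Convergence results}

\begin{theorem}\label{t_up}
The switching method above is $1$-convergent. This proves the upper bound in Theorem~\ref{t_main}.
\end{theorem}
\begin{proof}
If there are finitely many phases, apply Fact~\ref{f_one}-(iii). Assume that there are infinitely many.

\emph{Step 1: a common energy.} Fix a solution $p^\star$. Define the energy as $\|\xi-E_\sigma p^\star\|_\sigma^2$ in a phase of $\sigma$, and as $Q_h(p-p^\star)$ at the point $h$ of a hand-over. It does not increase in an iteration, by \eqref{fejer}. It does not increase in the first step of a hand-over, by the Pythagorean theorem, or in the second, by \eqref{dec}. The third step preserves it. So the energy converges, and the terms subtracted in \eqref{fejer} and \eqref{dec} tend to zero. Only finitely many different constants occur in these terms.

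\emph{Step 2: the hand-overs.} Let $p^s=(u^s,y^s)$ be the estimate at the end of the first path of the $s$-th hand-over, where $h=0$. The sequence $(p^s)$ is Fej\'er monotone with respect to the solution set in the norm $Q_0^{1/2}$.

Every call of a hand-over, except possibly the first, has $t<1$. For these calls $w\to0$. Hence all estimates after the first call differ from $p^s$ by $o(1)$ in norm. For every call, $(1-t)w\to0$. So \eqref{near} shows that every pair returned by $A_i$ in the $s$-th hand-over differs from $(u^s,y^s_i)$ by $o(1)$.

Every operator is called, so all weak cluster points of $(p^s)$ are solutions by Fact~\ref{f_closed}. By \cite[Theorem~5.5]{bc}, $p^s$ converges weakly to a solution $p^\infty$. The pairs returned in hand-overs thus have the required limits.

\emph{Step 3: the phases.} Along the iterations, the pairs are bounded, $x_i-x_j\to0$ and $\sum_ig_i\to0$. Take a subsequence of iterations, all of one scheme $\sigma$, along which the pairs converge weakly. By Fact~\ref{f_closed}, the limit is a solution $\bar p$. Let $\bar v$ and $v^\infty$ be the $v$-parts of $E_\sigma\bar p$ and $E_\sigma p^\infty$. Let $v_j$ be the values of $v$ along the subsequence, and let $v_j^0$ be the values at the start of the corresponding phases. Then $v_j\rightharpoonup\bar v$, and $v_j^0\rightharpoonup v^\infty$ by Step 2.

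The energies for $\bar p$ and for $p^\infty$ both converge along the whole run. Their difference is affine in the state, and $a$ is constant within a phase. Consequently,
\[
\langle v_j-v_j^0\,|\,W_\sigma^\dagger(\bar v-v^\infty)\rangle\to0 .
\]
Thus $\bar v=v^\infty$, and $\bar p=p^\infty$ by Fact~\ref{f_one}-(i). Since $\cF$ is finite, all pairs converge weakly to those of $p^\infty$.
\end{proof}

\begin{remark}
With $n-1$ spare vectors, the hand-overs can be made frugal as well. Fix any $Z\in\LL$ and $c_0>0$. Let $\mu_\sigma$ be the largest number for which $Q_0(u,y)-\mu_\sigma\|y+\delta_\sigma u\|^2_{W_\sigma^\dagger}$ is positive semidefinite. This form has rank at most $n-1$, so it can be written as $\|\Gamma_\sigma y+\alpha_\sigma u\|^2$ with $r=n-1$. Then all $h_\sigma=0$. For small $\lambda$, the closed path with steps $-\lambda\e_1,\ldots,-\lambda\e_n$ can replace the two paths, and the same proof applies.
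\end{remark}

\section{Applications}
We evaluate Theorem~\ref{t_main} for families of tree schemes \eqref{tree}. Throughout this section, $n\ge3$.

\subsection{Roots, stars and exchanged links}

\begin{corollary}\label{c_small}
{\rm(i)} We have $r(\cF)=0$ if and only if all schemes have the same unrooted tree and the same value of $\theta_e\gamma_e\sum_f\gamma_f/\theta_f$ on each link $e$. In particular, changing only the root needs no spare vector. The condition is necessary even if convergence is required only for subdifferentials.

{\rm(ii)} If $\cF$ consists of all stars, with common values of $\gamma$ and $\theta$ on all links, then $r(\cF)=1$.

{\rm(iii)} Let $\cF$ consist of two trees with the same parameters on their common links. Suppose that each has $k\ge1$ links that the other lacks, and that these $2k$ links form a forest. Then $r(\cF)=k$. If $3k\le n-1$, then $k$ spare vectors are necessary even for subdifferentials.
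\end{corollary}
\begin{proof}
(i) Compare the off-diagonal entries of the matrices $c_\sigma W_\sigma$, and use Proposition~\ref{p_low}-(ii) for the last claim.

(ii) The star with center $j$ satisfies $x^\top Wx=\theta\gamma(|x|^2+nx_j^2)$ for $x\in Y$. Taking for $Z$ the orthogonal projection onto $Y$ gives $\varrho(\cF)\le1$. Now use (i).

(iii) The form $W-W'$ is a combination of $2k$ squares of independent functionals, with $k$ coefficients of each sign. Choose a basis of $Y$ in which the forms are $W'=I$ and $W=\diag(\lambda_j)$. Then $k$ of the $\lambda_j$ exceed $1$ and $k$ are less than $1$. The choice $Z=\diag(\min\{\lambda_j,1\})$ gives $\varrho(\cF)\le k$.

Conversely, let $(Z,\mu,\mu')$ be feasible in \eqref{rho}, say with $\mu\le\mu'$. Then $W-\mu Z\succeq W-W'$, so $W-\mu Z$ has rank at least $k$.

For subdifferentials, Proposition~\ref{p_low}-(i) gives either $r\ge n-1$ or $\rank(W-\lambda W')\le2r$ for some $\lambda>0$. This rank is $2k$ for $\lambda=1$, and it is at least $n-1-k\ge2k$ otherwise.
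\end{proof}

\subsection{Rings and arbitrary trees}
Number the links of a ring on $[n]$ by $e\in[n]$, and put $b_e=\e_e-\e_{e+1}$ with indices modulo $n$. Let $T_k$ be the path obtained by removing link $k$. Any two of these paths differ by a single exchange, but the whole family is far more expensive than any pair.

\begin{theorem}\label{t_ring}
Let $\cF$ be a finite family of schemes that contains a tree scheme on each of $T_1,\ldots,T_n$, with arbitrary roots.

{\rm(i)} For all choices of the parameters, $\ n-1-\log_2n\le r(\cF)\le n-2$.

{\rm(ii)} If every link has the same value of $\theta_e\gamma_e$ in all these paths, then $r(\cF)=n-2$.

{\rm(iii)} There are weights on $T_1,\ldots,T_n$, with all $\theta_e=1$, such that the family of these $n$ schemes satisfies $r(\cF)\le n-1-\lfloor\log_3n\rfloor$.
\end{theorem}

We first translate \eqref{rho} into Euclidean geometry. The matrix of $T_k$ is $W_k=\sum_{e\ne k}w_{ke}b_eb_e^\top$, with $w_{ke}>0$. The map $x\mapsto(b_e^\top x)_{e\in[n]}$ is a bijection of $Y$. Hence the elements of $\LL$ are exactly the forms
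\[
x^\top Zx=\Big|\sum_e(b_e^\top x)P_e\Big|^2,\qquad P_1,\ldots,P_n\in\R^{n-1}\text{ affinely independent}.
\]
The sum equals $\sum_{e\ne k}(b_e^\top x)(P_e-P_k)$. In the coordinates $(\sqrt{w_{ke}}\,b_e^\top x)_{e\ne k}$ on $Y$, the form $W_k-\mu_kZ$ is therefore $I-U^\top U$, where the square matrix $U$ has columns $\sqrt{\mu_k/w_{ke}}\,(P_e-P_k)$. So $W_k-\mu_kZ$ has the same inertia on $Y$ as
\begin{equation}\label{frame}
I-UU^\top=I-\sum_{e\ne k}t_{ke}(P_e-P_k)(P_e-P_k)^\top,\qquad t_{ke}=\mu_k/w_{ke}.
\end{equation}

The lower bound uses the Brascamp--Lieb inequality \cite{bl} in Ball's geometric form \cite{ball}.

\begin{fact}\label{f_bl}
Let $s_j\in\R^d$ be finitely many unit vectors, and let $\lambda_j>0$ satisfy $\sum_j\lambda_js_js_j^\top=I$. For nonnegative integrable functions $f_j$ on $\R$,
\[
\int_{\R^d}\prod_jf_j(s_j^\top x)^{\lambda_j}\,dx\le\prod_j\Big(\int_\R f_j\Big)^{\lambda_j}.
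\]
\end{fact}

The upper bound uses the following construction, proved in Appendix~\ref{a_points}.

\begin{lemma}\label{l_points}
Let $d\ge1$ and $n\ge3^d$. There are affinely independent points $P_1,\ldots,P_n\in\R^{n-1}$ and numbers $t_{ke}>0$ such that, for every $k$, the matrix \eqref{frame} is positive semidefinite of rank $n-1-d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t_ring}]
The bound $r(\cF)\le n-2$ holds for every family. For the lower bounds, let $Z$ and $\mu_k$ be optimal in \eqref{rho}, and write $\varrho=\varrho(\cF)$.

(i) Fix $k$ and write \eqref{frame} as $I-\sum_{e\ne k}\lambda_es_es_e^\top$, where $s_e$ is the unit vector in the direction $P_e-P_k$. The positive semidefinite sum has eigenvalue $1$ with multiplicity at least $n-1-\varrho$. Taking its trace gives $\sum_e\lambda_e\ge n-1-\varrho$.

Since \eqref{frame} is positive semidefinite, its spectral decomposition completes the sum to a decomposition of $I$. Apply Fact~\ref{f_bl} to this decomposition. For the vectors $s_e$, use the standard Gaussian density times the indicator of $[0,\infty)$. For the added vectors, use the Gaussian density itself. The integrand is then the standard Gaussian density on $\R^{n-1}$ times the indicator of the cone
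\[
V_k=\{x:\ x^\top P_e\ge x^\top P_k\text{ for all }e\}.
\]
Hence $V_k$ has Gaussian measure at most $2^{-\sum_e\lambda_e}\le2^{-(n-1-\varrho)}$. The cones $V_1,\ldots,V_n$ cover $\R^{n-1}$, so $1\le n\,2^{-(n-1-\varrho)}$.

(ii) Write $w_{ke}=w_e$, and choose $k\in[n]$ with $\mu_k$ minimal. Let $x\in Y$ lie in the kernel of $W_k-\mu_kZ$. For every $j$,
\[
x^\top W_kx=\mu_kx^\top Zx\le\mu_jx^\top Zx\le x^\top W_jx,
\]
which says that $w_j(b_j^\top x)^2\le w_k(b_k^\top x)^2$. Thus $b_k^\top x=0$ forces $x=0$. The kernel in $Y$ has dimension at most one, so $\varrho\ge n-2$.

(iii) Apply Lemma~\ref{l_points} with $d=\lfloor\log_3n\rfloor$. Set $\mu_k=1$ and give link $e$ of $T_k$ the weight $1/t_{ke}$. Then $\varrho(\cF)\le n-1-d$, and $n-1-d\ge1$.
\end{proof}

\section{Further discussions}
Under our protocol, the lifting $n-1$ of \cite{xz} survives changes of the root, while free changes of the tree nearly double it. Several questions remain open.

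First, the sign condition in Proposition~\ref{p_low} uses skew operators. For convex minimization we have proved only the rank condition and the criterion for $r=0$. The rank condition already forces linearly many spare vectors for some pairs of trees, by Corollary~\ref{c_small}-(iii). For a ring with fixed link parameters, however, it holds with $r=1$ and $Z$ the Laplacian of the ring. We do not know the minimal lifting for convex problems on the ring.

Second, Theorem~\ref{t_ring} leaves the base of the logarithm between $2$ and $3$. We also do not know whether tuning the parameters saves anything over $2n-3$ when all trees are admitted.

Finally, our lower bound does not cover spare vectors that are updated within a phase, or hand-overs that depend on time or on the lengths of the phases. Our construction does not treat the linear compositions, cocoercive terms or operator-valued metrics of \cite{xz}.

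\begin{thebibliography}{99}\small
\bibitem{acgn} A.~\AA kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi, \emph{Splitting the forward-backward algorithm: a full characterization}, arXiv:2504.10999, 2025.
\bibitem{abt} F.~J. Arag\'on-Artacho, R.~I. Bo\c{t}, and D.~Torregrosa-Bel\'en, \emph{A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting}, Numer. Algorithms, 93 (2023), pp.~103--130.
\bibitem{abdt} F.~Atenas, H.~H. Bauschke, M.~N. Dao, and M.~K. Tam, \emph{Relocated fixed-point iterations with applications to variable stepsize resolvent splitting}, preprint, 2025.
\bibitem{ball} K.~Ball, \emph{Volumes of sections of cubes and related problems}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, pp.~251--260.
\bibitem{bb} R.~L. Bassett and P.~Barkley, \emph{Optimal design of resolvent splitting algorithms}, preprint, 2024.
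\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math., 20 (1976), pp.~151--173.
\bibitem{bcn} K.~Bredies, E.~Chenchene, and E.~Naldi, \emph{Graph and distributed extensions of the Douglas--Rachford method}, SIAM J. Optim., 34 (2024), pp.~1569--1594.
\bibitem{cv} P.~L. Combettes and B.~C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal., 78 (2013), pp.~17--31.
\bibitem{es} J.~Eckstein and B.~F. Svaiter, \emph{General projective splitting methods for sums of maximal monotone operators}, SIAM J. Control Optim., 48 (2009), pp.~787--811.
\bibitem{hm} J.~P. Hespanha and A.~S. Morse, \emph{Switching between stabilizing controllers}, Automatica, 38 (2002), pp.~1905--1917.
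\bibitem{ibch} F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, \emph{Asynchronous distributed optimization using a randomized alternating direction method of multipliers}, in Proc. IEEE Conference on Decision and Control, 2013.
\bibitem{kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{kbgf} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov, \emph{Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks}, arXiv:2405.18031, 2024.
\bibitem{lib} D.~Liberzon, \emph{Switching in Systems and Control}, Birkh\"auser, 2003.
\bibitem{lt} D.~A. Lorenz and Q.~Tran-Dinh, \emph{Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence}, Comput. Optim. Appl., 74 (2019), pp.~67--92.
\bibitem{mt} Y.~Malitsky and M.~K. Tam, \emph{Resolvent splitting for sums of monotone operators with minimal lifting}, Math. Program., 201 (2023), pp.~231--262.
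\bibitem{mbg} M.~Morin, S.~Banert, and P.~Giselsson, \emph{Frugal splitting operators: representation, minimal lifting, and convergence}, SIAM J. Optim., 34 (2024), pp.~1595--1621.
\bibitem{ryu} E.~K. Ryu, \emph{Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting}, Math. Program., 182 (2020), pp.~233--273.
\bibitem{ss} P.~Sinha and E.~de~Sturler, \emph{Coefficient-specific communication trees for consensus ADMM in decentralized imaging}, arXiv:2612.24824, 2026.
\bibitem{tam} M.~K. Tam, \emph{Frugal and decentralised resolvent splittings defined by nonexpansive operators}, Optim. Lett., 18 (2024), pp.~1541--1559.
\bibitem{xz} F.~Xue and H.~Zhang, \emph{A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees}, arXiv:2607.18932, 2026.
\end{thebibliography}

\appendix

\section{Proof of Fact~\ref{f_avg}}\label{a_avg}
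Since $R^s\to P$, we have $(R-I)P=P(R-I)=0$, and all eigenvalues of $R$ other than $1$ lie in the open unit disc. Let $P_\eps=P+O(\eps)$ be the Riesz projection of $R_\eps$ for the eigenvalues near $1$. A Cauchy integral over a circle of radius less than one shows that $R_\eps^s(I-P_\eps)\to0$ as $s\to\infty$, uniformly for small $\eps$. Moreover,
\[
\begin{aligned}
(R_\eps-I)P_\eps&=P_\eps(R_\eps-I)P_\eps\\
&=(P_\eps-P)(R-I)(P_\eps-P)+\eps PR'P+O(\eps^2)=\eps PR'P+O(\eps^2).
\end{aligned}
\]
Thus $R_\eps^sP_\eps=\big(I+\eps PR'P+O(\eps^2)\big)^sP_\eps$. Take $s=\lfloor t/\eps\rfloor$ and let $\eps\downarrow0$. \qed

\section{Proof of Lemma~\ref{l_call}}\label{a_call}
Write $Q=Q_h$ and $Q'=Q_{h'}$. Consider the independent functionals $\phi(u,y)=u$ and $\psi(u,y)=y_i$ on $\R\times Y$, so that $Q=Q'+2\lambda\phi\psi$. We first find $\kappa>0$ and $d$ such that
\begin{equation}\label{dd}
Q'(d,\cdot)=\lambda(\psi-\kappa\phi),\qquad(\psi+\kappa\phi)(d)=0,
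\end{equation}
where $Q'(\cdot,\cdot)$ is the bilinear form of $Q'$.

If $Q'$ is positive definite, take $\kappa=\|\psi\|/\|\phi\|$ in the norm dual to $Q'$, and solve the first equation for $d$. Then $(\psi+\kappa\phi)(d)=\lambda(\|\psi\|^2-\kappa^2\|\phi\|^2)=0$.

Otherwise, $Q$ is positive definite and the kernel of $Q'$ is a line $\R q$. Then $2\lambda\phi(q)\psi(q)=Q(q)>0$, so $\kappa=\psi(q)/\phi(q)$ is positive. The functional $\psi-\kappa\phi$ vanishes at $q$, so the first equation is solvable. Since $(\psi+\kappa\phi)(q)\ne0$, adding a multiple of $q$ to $d$ gives the second.

Put $t=-\phi(d)$. By \eqref{dd},
\[
\psi(d)=\kappa t,\qquad Q'(d)=2\lambda\kappa t,\qquad Q(d)=2\lambda\kappa t(1-t).
\]
Since $Q'$ is positive semidefinite and $Q'(d,\cdot)\ne0$, we have $t>0$. Since $Q(d)\ge0$, we have $t\le1$, with strict inequality if $Q$ is positive definite.

The call returns $(x,g)=(u-w,y_i+\kappa w)$, while $(u^+,y_i^+)=(u-tw,y_i+\kappa tw)$. This proves \eqref{near}. With $\tilde u=u-u^\star$ and $\tilde y=y_i-y_i^\star$, we compute
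\[
\begin{aligned}
Q'(p^+-p^\star)&=Q(p-p^\star)-2\lambda\langle\tilde u|\tilde y\rangle+2\lambda\langle\tilde y-\kappa\tilde u|w\rangle+2\lambda\kappa t\|w\|^2\\
&=Q(p-p^\star)-2\lambda\langle x-u^\star|g-y_i^\star\rangle-2\lambda\kappa(1-t)\|w\|^2 .
\end{aligned}
\]
Monotonicity of $A_i$ gives \eqref{dec}. \qed

\section{Proof of Lemma~\ref{l_points}}\label{a_points}
Call a finite set $S\subset\R^d$ \emph{balanced} if, for every $P\in S$, the identity is interior to the convex cone of symmetric matrices generated by
\[
(P'-P)(P'-P)^\top,\qquad P'\in S .
\]
By separation and compactness, this holds if and only if there is $\alpha>0$ such that, for all $P\in S$ and all symmetric $B$,
\begin{equation}\label{bal}
(P'-P)^\top B(P'-P)\ge0\ \text{ for all }P'\in S\quad\Longrightarrow\quad\tr B\ge\alpha\|B\| .
\end{equation}
A balanced set affinely spans $\R^d$.

\emph{Step 1: a balanced set of $3^d$ points in $\R^d$.} For $d=1$, take any three distinct points. Let $S\subset\R^d$ be balanced, and translate it so that $0$ is interior to its convex hull. We claim that, for large $L$, the set with three layers
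\[
(S\times\{0\})\ \cup\ (\tfrac12S\times\{L\})\ \cup\ (\tfrac12S\times\{-L\})
\]
is balanced in $\R^{d+1}$.

Fix one of its points. Suppose that the symmetric matrix $\left(\begin{smallmatrix}B&b\\b^\top&\tau\end{smallmatrix}\right)$ has nonpositive trace, and that its quadratic form is nonnegative on all differences from this point. We must show that the matrix is zero. The differences within the layer and \eqref{bal} give
\[
\tau\le-\tr B\le-\alpha\|B\|.
\]
Up to sign, the differences to the adjacent layers are the vectors $(q,L)$, where $q$ ranges over
\[
(\tfrac12S-P)\cup(P-\tfrac12S),\qquad\tfrac12P-S,\qquad S-\tfrac12P
\]
for the points $(P,0)$, $(\frac12P,L)$ and $(\frac12P,-L)$, respectively. Each of these three sets has $0$ in the interior of its convex hull. Average the inequalities
\[
q^\top Bq+2L\,b^\top q+L^2\tau\ge0
\]
with weights for which the mean of $q$ is zero. This gives $C\|B\|+L^2\tau\ge0$, where $C=\max|q|^2$ does not depend on $L$. If $L^2>C/\alpha$, it follows that $B=0$ and $\tau=0$. Then $b^\top q\ge0$ for all $q$, so $b=0$.

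\emph{Step 2: perturbation to a simplex.} List a balanced set of $3^d$ points as $\bar P_1,\ldots,\bar P_n$, with repetitions if $n>3^d$. For each $k$, the linear map
\[
\Sigma_k(t)=\sum_{e\ne k}t_e(\bar P_e-\bar P_k)(\bar P_e-\bar P_k)^\top
\]
is onto the symmetric $d\times d$ matrices. Since $I$ is interior to the cone, $\Sigma_k(t^k)=I$ for some $t^k$ with all entries positive.

The points affinely span $\R^d$. So there are $R_e\in\R^{n-1-d}$ such that the points $P_e=(\bar P_e,\eps R_e)$ are affinely independent for all $\eps\ne0$. Form the matrix \eqref{frame} with these points and with weights $t$. Near $(t,\eps)=(t^k,0)$, its lower right block of order $n-1-d$ is positive definite. The Schur complement of that block is smooth in $(t,\eps)$ and equals $I-\Sigma_k(t)$ at $\eps=0$.

By the implicit function theorem, for every small $\eps$ there is a positive vector $t$ near $t^k$ at which the Schur complement vanishes. The matrix \eqref{frame} is then positive semidefinite of rank $n-1-d$. Choose one $\eps>0$ that works for all $k$. \qed

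\end{document}
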